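# Recruiting Heterogeneous Crowdsource Vehicles for an Entire High-definition Map: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-definition map contains many places of interest (PoIs), and one crowdsource vehicle can refresh several of them. Optimal recruitment policies are known for a single PoI with Bernoulli arrivals. We study the finite-horizon problem with any number of PoIs and vehicle types, overlapping routes, and unreliable sensing. Traffic is an observable Markov process, given by a simulator and unaffected by recruitment. The goal is to minimize age-of-information loss plus recruitment costs. For every efficiently computable nondecreasing loss $f$, we identify an explicit threshold $\alpha_f\in[1,\infty]$. A polynomial-time policy comes within any fixed factor above $\alpha_f$ of the optimal adaptive policy, and no factor below $\alpha_f$ is achievable unless NP = RP. The threshold is about $1.543$ for linear loss and $2.036$ for quadratic loss. It is infinite when a freshly updated PoI incurs no loss. For the quadratic loss of that kind, with arrivals that are independent given the traffic state, the best factor is $(1\pm o(1))\ln N$ on $N$ PoIs.

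## I. Introduction

Autonomous vehicles rely on high-definition (HD) maps whose dynamic content becomes stale within minutes. A map company can buy updates from passing vehicles, so it must weigh the loss caused by the age of information (AoI) against its payments.

Ye, Luo, Liu and Huang [1] modeled this tradeoff as a Markov decision process (MDP). For one PoI and two vehicle types with Bernoulli arrivals, they proved that a threshold policy is optimal. They also argued that the policy must be computed quickly, because traffic forecasts expire. Their follow-up [2] allows $n$ types by examining all $2^n$ actions. Markov arrivals are left open in [1], and Markov arrivals with interrelated PoIs are left open in [2].

A company that maintains a whole city faces all of these difficulties together. Overlapping routes couple the PoIs. The value of an update depends on future traffic and on the company's own future decisions. The numbers of actions, age vectors and traffic states can each be exponential, which rules out value iteration.

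We therefore ask how close to optimal an efficient recruitment policy can be. Our contributions are as follows.

- *A Whole-map Formulation:* We allow arbitrary routes, costs and sensing capabilities, and any observable, exogenous Markov traffic that can be simulated.
- *An Exact Threshold:* For every efficiently computable nondecreasing loss, we determine the threshold for constant-factor approximation over a finite horizon, assuming NP ≠ RP. For the loss of [2], it is about $2.036$.
- *An Algorithm That Reaches the Threshold:* We stack simple threshold rules, each of which simulates the preceding ones. The number of rules depends only on the loss and the target factor. The running time is thus polynomial, although of high degree.
- *A Tight Logarithmic Factor:* The loss of [1] vanishes after an update. For it, with conditionally independent arrivals, the best factor is $(1\pm o(1))\ln N$.

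## II. Related Works

Two lines of work are relevant: AoI optimization and multistage stochastic optimization.

In AoI optimization, the closest papers are [1] and [2]. Wang and Duan [3] control AoI through dynamic prices. Tripathi and Modiano [4] let one transmission update several sources. They obtain a factor of two for linear loss, fixed statistics and one transmission per slot. We know of no earlier matching upper and lower bounds for paid recruitment with overlapping routes.

In multistage optimization, Swamy and Shmoys [5] approximate covering problems from a simulator when the number of stages is constant. Cetin, Chen and Goldberg [6] and Zhang and Jaillet [7] handle long horizons by evaluating a gradient method recursively along simulated futures, and we borrow this idea. Their error bounds are additive and depend on sparsity or on norms of the instance. We need a multiplicative bound, after a number of iterations that is independent of the map and the horizon.

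We also use Poisson rounding [8], Frank–Wolfe averaging [9], the balancing of delay against payment [10], and knapsack-cover rounding [11], [12]. The hardness results start from Feige [13] and Dinur and Steurer [16]. Feige's entire coverage curve was used earlier in [14], [15].

## III. System Model

We describe the workflow in Section III-A, the costs in Section III-B, and the optimization problem in Section III-C.

### A. Overview of crowdsourcing for the whole map

The company maintains $N$ PoIs during slots $t=1,\dots,T$. There are $n$ vehicle types. A type-$i$ vehicle has operational cost $c_i\ge0$. It obtains qualified data at PoI $j$ with probability $r_{ij}$, which is zero off its route. Sensing results are independent of each other and of the traffic.

**Assumption 1.** The traffic state $Z_t$ and the set $A_t$ of types arriving in slot $t$ are unaffected by recruitment. The state $Z_1$ is given. Conditionally on $Z_t$, the pair $(A_t,Z_{t+1})$ is independent of the past. The company sees $Z_t$ before slot $t$ and $A_t$ after it. It can sample $(A_t,Z_{t+1})$ from any $Z_t$, and it can compute $p_i(Z_t)=\Pr(i\in A_t\mid Z_t)$.

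States are bit strings of a given length, so there may be exponentially many. Bernoulli arrivals are a case with one state.

Each slot has three stages.

- In stage 1, the company announces a set $a_t$ of types.
- In stage 2, the vehicles of types in $a_t\cap A_t$ upload their data.
- In stage 3, the company pays these vehicles and updates every PoI for which it received qualified data.

### B. Company's cost function

The AoI of PoI $j$ starts at $\delta_j(1)=1$. We have $\delta_j(t+1)=1$ if $j$ is updated in slot $t$, and $\delta_j(t+1)=\delta_j(t)+1$ otherwise.

PoI $j$ incurs the loss $w_jf(\delta_j(t))$, where $w_j>0$. Throughout, $f$ is a fixed nonnegative nondecreasing function that is not identically zero. Its values $f(\delta)$ are rational and computable in time polynomial in $\delta$. Up to a shift by one slot, [2] uses $f(\delta)=\delta^2$ and [1] uses $f(\delta)=(\delta-1)^2$. Their weighting factor is absorbed into $w_j$ and $c_i$.

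### C. Problem Formulation

The MDP has state $(Z_t,\delta_1(t),\dots,\delta_N(t))$ and action $a_t$. A policy $\phi$ costs
$$J(\phi)=\mathbb E^\phi\sum_{t=1}^T\Big[\sum_{i\in a_t\cap A_t}c_i+\sum_{j=1}^Nw_jf(\delta_j(t))\Big].$$
Let $J^*$ be the minimum over all adaptive policies, with no limit on computation.

**Definition 1.** An *efficient policy* is a randomized algorithm that computes each action in expected time polynomial in $N$, $n$, $T$, the bit length of the data, and the time of the operations in Assumption 1. It is *$\alpha$-approximate* if its cost is at most $\alpha J^*$ on every instance.

## IV. Main Results

Section IV-A characterizes the achievable factors, and Section IV-B presents the algorithm. The proofs are in Section VII.

We first define the quantity that governs the answer. Let $F(g)=f(1)+\dots+f(g)$ be the loss accumulated over $g$ slots without an update, with $F(0)=0$.

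**Definition 2.** For $0<z<1$ and integers $g\ge1$, let
$$\Phi_g(z)=(1-z)^2\sum_{k\ge1}z^{k-1}F(kg).$$
The *thinning factor* $\rho(z)$ is the least number such that $\Phi_g(z)\le\rho(z)F(g)$ for all $g$, or $\infty$ if there is none. The *approximation threshold* is
$$\alpha_f=\inf\{\alpha\ge1:\rho(e^{-\alpha})\le\alpha\},\qquad\inf\emptyset=\infty .$$

If a PoI is scheduled for an update every $g$ slots and each update is lost with probability $z$, then $\Phi_g(z)$ is its long-run loss per $g$ slots.

### A. Characterization of the achievable factors

**Lemma 1.** The threshold $\alpha_f$ is finite if and only if some constant $D$ satisfies
$$F(2g)\le DF(g)\quad\text{for all }g\ge1.\tag{1}$$
In that case $f(1)>0$ and $\rho(z)<\infty$ for all $z<1$. For $f(\delta)=\delta^p$ with a positive integer $p$, we have $\rho(z)=(1-z)^2\sum_{k\ge1}k^{p+1}z^{k-1}$.

**Theorem 1.** Under Assumption 1, for every fixed $\alpha>\alpha_f$ there is an efficient $\alpha$-approximate policy.

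**Theorem 2.** Let $1\le\alpha<\alpha_f$. Unless NP = RP, no efficient policy is $\alpha$-approximate. This holds even for deterministic periodic traffic, $r_{ij}\in\{0,1\}$, equal costs and equal weights. If $\Phi_1(e^{-\alpha})>\alpha F(1)$, it also holds for Bernoulli arrivals.

**Insight 1.** Under (1), random arrivals, sensing failures and exponentially many traffic states leave the threshold where it is for deterministic instances.

The guarantee extends to the long-run average cost (defined as a limit superior) when the company also has a dedicated mapping fleet.

**Corollary 1.** Suppose, in addition to Assumption 1, that one type always arrives and surely updates every PoI at cost $c_0$. For every fixed $\alpha>\alpha_f$, some policy has average cost at most $\alpha$ times the optimum. Its time per slot is polynomial as in Definition 1, with $1+c_0/\sum_jw_j$ in place of $T$.

The loss of [1] has $f(1)=0$, so Theorem 2 excludes every constant factor for it. The next theorem determines how the factor grows.

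**Theorem 3.** Suppose that $f(1)=0<f(2)$ and that $F(2g)\le DF(g)$ for all $g\ge2$, as holds for $f(\delta)=(\delta-1)^2$. Suppose that Assumption 1 holds and that the types arrive independently given $Z_t$. Then, for $N\ge3$, an efficient policy achieves the factor
$$\ln N+2\ln\ln N+O(1).$$
For every fixed $\varepsilon>0$, the factor $(1-\varepsilon)\ln N$ is unachievable unless NP = RP, even for Bernoulli arrivals.

**Insight 2.** The losses $\delta^2$ and $(\delta-1)^2$ both lead to threshold policies at one PoI. On a large map, only the first admits a constant factor, unless NP = RP.

### B. Multi-pass Threshold Algorithm

We now construct the policy of Theorem 1, assuming (1).

*1) Offers and windows.* An *offer* $v=(t,i)$ is the option to recruit type $i$ in slot $t$. Offers are ordered lexicographically. The expected payment of $v$ is $c_v=p_i(Z_t)c_i$. Let $U_v$ be the random set of PoIs that $v$ would update, which is empty if $i\notin A_t$. For a set $S$ of offers, let $C(S)=\sum_{v\in S}c_v$, and let $L(S)$ be the total AoI loss when exactly $S$ is recruited.

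A *window* is a triple $\omega=(j,t,\ell)$ with $0\le\ell<t\le T$. Its weight is $w_\omega=w_j(f(\ell+1)-f(\ell))$, where $f(0)=0$. Offer $v$ *hits* $\omega$ if $j\in U_v$ and the slot of $v$ lies in $\{t-\ell,\dots,t-1\}$. By telescoping, $L(S)$ is the total weight of the windows that no offer of $S$ hits. All windows together weigh $W=F(T)\sum_jw_j$.

For a vector $x=(x_v)\ge0$, let $x(\omega)$ be the sum of $x_v$ over the offers that hit $\omega$. Similarly, let $S(\omega)$ be the number of offers of $S$ that hit $\omega$. Define
$$C(x)=\sum_vc_vx_v,\qquad\tilde L(x)=\sum_\omega w_\omega e^{-x(\omega)},\qquad G(x)=C(x)+\tilde L(x).$$
If offers are selected independently with probabilities $1-e^{-x_v}$, the expected loss is $\tilde L(x)$. The algorithm therefore aims to make $\mathbb EG(x)$ small.

*2) Parameters.* Choose rational numbers $\alpha_0\in(\alpha_f,\alpha)$ and $\varepsilon\in(0,\frac12]$ such that
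$$\varepsilon+\alpha_0\frac{1+2\varepsilon}{1-\varepsilon}<\alpha.\tag{2}$$
With $\rho_0=\rho(1/2)$, set
$$M=\Big\lceil2\ln\frac{2\rho_0}\varepsilon\Big\rceil,\quad B=\Big\lceil\frac{2M}\varepsilon\Big\rceil,\quad h=\frac\varepsilon{2B},\quad\eta=\frac h{(1+\varepsilon)\alpha_0},$$
$$K=\Big\lceil\frac2\eta\ln\frac{5D\rho_0}\varepsilon\Big\rceil,\qquad s=\Big\lceil\Big(\frac{nF(T)}{\varepsilon f(1)}\Big)^2\Big\rceil .$$
Only the sample size $s$ depends on the instance.

*3) Passes.* Pass $k\in\{0,\dots,K\}$ builds a set $S^k$ of offers without recruiting them. It accepts $v$ when the estimated mean of a *gain* $\gamma_v^k$ is at least $\theta_kc_v$.

Pass 0 uses $\theta_0=1$. For $v=(t,i)$, its gain is
$$\gamma^0_v=\sum_jw_jF(\delta^0_j(t)).$$
The sum runs over the PoIs $j\in U_v$ that no earlier offer of $S^0$ updates in slot $t$, and $\delta^0_j(t)$ is the AoI under $S^0$. We set $x^0=\mathbf 1_{S^0}$.

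Pass $k\ge1$ uses $\theta_k=1+\varepsilon$ and
$$\gamma_v^k=\sum_\omega w_\omega e^{-(1-\eta)x^{k-1}(\omega)}.$$
The sum runs over the windows that are hit by $v$ and by fewer than $B$ earlier offers of $S^k$. We set
$$x^k=(1-\eta)x^{k-1}+h\mathbf 1_{S^k}.$$

The gain of pass $k$ depends on the future decisions of earlier passes, but only on its own past decisions. It can therefore be simulated. The cap $B$ prevents a pass from counting one window too often, however many routes overlap there. This allows a step size that is independent of the instance.

**Algorithm 1 (Multi-pass threshold policy).** In each slot $t$:

1. Observe $Z_t$.
2. For $k=0,\dots,K$, and within each $k$ for $i=1,\dots,n$, process $v=(t,i)$:
   - Simulate $s$ independent continuations, up to slot $T$, of the traffic, the sensing results and passes $0,\dots,k-1$.
   - Let $\hat\gamma^k_v$ be the sample mean of $\gamma_v^k$.
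   - Put $v$ in $S^k$ if and only if $\hat\gamma_v^k\ge\theta_kc_v$, and compute $x_v^k$.
3. Recruit each type $i$ independently with probability $1-\exp(-x^K_{(t,i)})$.
4. Observe $A_t$ and the uploaded sensing results. For vehicles that arrived but were not recruited, draw sensing results from their known law.

## V. Numerical Results

Table I evaluates the thresholds for power losses. We report no simulations, because Algorithm 1 is too slow for practical use.

**Table I. Thresholds, rounded to three decimals.**

| Loss | Equation for $\alpha_f$, with $z=e^{-\alpha}$ | $\alpha_f$ | Hardness bound for Bernoulli arrivals |
|---|---|---|---|
| $\delta$ | $\alpha=\frac{1+z}{1-z}$ | 1.543 | 1.350 |
| $\delta^2$ | $\alpha=\frac{1+4z+z^2}{(1-z)^2}$ | 2.036 | 1.735 |
| $\delta^3$ | $\alpha=\frac{1+11z+11z^2+z^3}{(1-z)^3}$ | 2.519 | 2.148 |

The last column solves $\Phi_1(e^{-\alpha})=\alpha F(1)$.

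## VI. Conclusion and Future Work

For finite-horizon recruitment under observable, exogenous Markov traffic, we determined the threshold for constant-factor approximation on a whole map. For the loss of [1] and conditionally independent arrivals, we obtained a tight logarithmic factor.

Two questions remain. First, the running time of Algorithm 1 has exponent $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and a practical policy with the same guarantee would be valuable. Second, for Bernoulli arrivals alone, we only locate the threshold between the last two columns of Table I.

## VII. Appendices: Proofs of Main Results

### A. Preliminaries

Fix a deterministic optimal policy. Let $O$ be the random set of offers that it would recruit on the same traffic and sensing results as our policy. Then $J^*=\mathbb E[C(O)+L(O)]$.

Since $f$ is nondecreasing, the piecewise linear extension of $F$ is convex. For a given $g$, put
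$$a_0=F(g),\qquad a_k=F((k+1)g)-2F(kg)+F((k-1)g)\ge0\quad(k\ge1).$$
Multiplying a power series by $(1-z)^{-2}$ takes partial sums of its coefficients twice. Hence, as an identity in $[0,\infty]$,
$$\Phi_g(z)=\sum_{k\ge0}a_kz^k.\tag{3}$$
Thus $\rho$ is nondecreasing and at least 1. In particular, $\rho(e^{-\alpha_0})\le\alpha_0$ whenever $\alpha_0>\alpha_f$.

*Proof of Lemma 1.* Condition (1) gives
$$F(kg)\le Dk^{\log_2D}F(g).\tag{4}$$
So $\rho$ is finite and $\alpha_f\le\rho(1/e)$. Also $f(1)>0$, since otherwise (4) forces $f\equiv0$. Conversely, $\Phi_g(z)\ge(1-z)^2zF(2g)$, so one finite value of $\rho$ implies (1).

For $f(\delta)=\delta^p$, grouping terms in blocks of $k$ gives $F(kg)\le\sum_{\delta\le g}k(k\delta)^p=k^{p+1}F(g)$. Moreover, $F(kg)/F(g)\to k^{p+1}$ as $g\to\infty$. Dominated convergence gives the formula. ∎

**Lemma 2.** Assume (1), and fix the traffic and sensing results. For every set $S$, number $\lambda>0$ and vector $x\ge0$,
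$$\tilde L(\lambda\mathbf 1_S)\le\rho(e^{-\lambda})L(S),\qquad\tilde L(x/2)\le\rho_0\tilde L(x).$$

*Proof.* Delete the offers of $S$ independently, each with probability at most $z$. We claim that the expected loss is then at most $\rho(z)L(S)$.

Fix a PoI $j$. Its updates in slots $1,\dots,T-1$ cut the horizon into *cycles* of lengths $g_1,\dots,g_m$, and its loss is $w_j\sum_bF(g_b)$. The cuts disappear independently, each with probability at most $z$. Let $k_b$ be the number of original cycles in the merged cycle that contains cycle $b$. Jensen's inequality, applied within each merged cycle, bounds the new loss by
$$w_j\sum_bF(k_bg_b)/k_b.$$

By convexity, $F(kg)/k$ is nondecreasing in $k$. The number $k_b-1$ counts the consecutive missing cuts on the two sides of cycle $b$, so it is stochastically dominated by a sum of two independent geometric variables. That is, $k_b$ is dominated by a variable equal to $k$ with probability $k(1-z)^2z^{k-1}$. Therefore
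$$\mathbb E[F(k_bg_b)/k_b]\le\Phi_{g_b}(z)\le\rho(z)F(g_b),$$
which proves the claim.

The first inequality is the case $z=e^{-\lambda}$. For the second, select each $v$ with probability $1-e^{-x_v}$, and then keep it with probability $1/(1+e^{-x_v/2})\ge\frac12$. Offer $v$ remains with probability $1-e^{-x_v/2}$. Apply the claim conditionally on the first selection. ∎

### B. Proof of Theorem 1

The sensing results of unrecruited vehicles affect nothing, so we may regard the draws in step 4 as the true results. The passes then never depend on the coins of step 3. Since $1-e^{-x_v}\le x_v$, Algorithm 1 costs at most $\mathbb EG(x^K)$.

We bound this quantity through three lemmas, dropping the pass index where possible.

**Lemma 3.** In every pass, for each $R\in\{\emptyset,O,O\cup S\}$,
$$\mathbb E\sum_{v\in S}(\gamma_v-\theta c_v)\ge\mathbb E\sum_{v\in R}(\gamma_v-\theta c_v)-\varepsilon J^*.$$

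*Proof.* For $v=(t,i)$, let $\mathcal H_v$ consist of:

- the states $Z_1,\dots,Z_t$, and all arrivals and sensing results before slot $t$;
- the decisions of earlier passes through slot $t$;
- the decisions of the current pass before $v$.

A pass influences neither the traffic, nor the sensing results, nor earlier passes, and every simulation uses fresh randomness. Given $\mathcal H_v$, the true gain and its $s$ samples are therefore independent and identically distributed. They lie in $[0,W]$. Writing $\bar\gamma_v$ for their conditional mean, we get $\mathbb E|\hat\gamma_v-\bar\gamma_v|\le W/(2\sqrt s)$.

Let $d=\mathbf 1_S(v)-\mathbf 1_R(v)$. It is determined by $\mathcal H_v$ and $\hat\gamma_v$, and the acceptance rule gives $d(\hat\gamma_v-\theta c_v)\ge0$. Hence
$$\mathbb E[d(\gamma_v-\theta c_v)]=\mathbb E[d(\bar\gamma_v-\theta c_v)]\ge-W/(2\sqrt s).$$
Sum over the $nT$ offers, and use $nTW/\sqrt s\le\varepsilon Tf(1)\sum_jw_j\le\varepsilon J^*$. ∎

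**Lemma 4.** $\mathbb EG(x^0)\le5D\rho_0J^*$.

*Proof.* Let $S=S^0$. An update of $j$ at AoI $g$ ends a cycle whose loss is $w_jF(g)$. The gains of accepted offers count each cycle at most once, so $\sum_{v\in S}\gamma_v\le L(S)$. Lemma 3 with $R=\emptyset$ and with $R=O\cup S$ gives
$$\mathbb EC(S)\le\mathbb EL(S)+\varepsilon J^*,\qquad\mathbb E\sum_{v\in O\setminus S}\gamma_v\le\mathbb EC(O)+\varepsilon J^*.\tag{5}$$

Consider a cycle of $S$ at PoI $j$, possibly the last one. Let its length be $g$, and let $g'=\lceil g/2\rceil$. There are two cases.

- Suppose $O$ updates $j$ in a slot of this cycle where the AoI under $S$ lies in $[g',g-1]$. Since $S$ does not update $j$ in that slot, some $v\in O\setminus S$ has a gain whose $j$-th term is at least $w_jF(g')$.
- Otherwise, in the last $g-g'+1\ge g'$ slots of the cycle, the AoI under $O$ is at least $1,2,3,\dots$ in turn. So $O$ loses at least $w_jF(g')$ at $j$ in these slots.

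Different cycles use different terms, and $F(g)\le DF(g')$. Thus
$$L(S)\le D\Big(L(O)+\sum_{v\in O\setminus S}\gamma_v\Big).\tag{6}$$
By (5) and (6), $\mathbb EL(S)\le2DJ^*$ and $\mathbb EC(S)\le3DJ^*$. Finally, Lemma 2 gives $G(x^0)\le C(S)+\rho_0L(S)$. ∎

**Lemma 5.** For $k\ge1$,
$$\mathbb EG(x^k)\le\big(1-\eta(1-\varepsilon)\big)\,\mathbb EG(x^{k-1})+\eta\alpha_0(1+2\varepsilon)J^*.$$

*Proof.* Write $x=x^{k-1}$ and $S=S^k$. Put
$$u_\omega=w_\omega e^{-(1-\eta)x(\omega)},\qquad o_\omega=\min\{O(\omega),M\}.$$
The total accepted gain is
$$\Gamma=\sum_{v\in S}\gamma_v=\sum_\omega u_\omega\min\{S(\omega),B\}.$$

*Step 1: the accepted gain is almost fully realized.* For $0\le y\le B$, we have $1-e^{-hy}\ge hy(1-hB/2)=hy(1-\varepsilon/4)$. Since $\tilde L(x^k)=\sum_\omega u_\omega e^{-hS(\omega)}$,
$$G(x^k)\le(1-\eta)C(x)+\sum_\omega u_\omega-h\big[(1-\varepsilon/4)\Gamma-C(S)\big].\tag{7}$$

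*Step 2: comparison with the optimal policy.* A window with $S(\omega)<B$ contributes to the gain of every offer that hits it. The other windows have total $u$-weight at most $\Gamma/B$. Hence
$$\sum_{v\in O}\gamma_v\ge\sum_\omega u_\omega o_\omega-\frac MB\Gamma\ge\sum_\omega u_\omega o_\omega-\frac\varepsilon2\Gamma .$$
Lemma 3 with $R=O$ now yields
$$\mathbb E\big[(1+\varepsilon/2)\Gamma-(1+\varepsilon)C(S)\big]\ge\mathbb E\Big[\sum_\omega u_\omega o_\omega-(1+\varepsilon)C(O)\Big]-\varepsilon J^*.$$
Multiply by $\eta\alpha_0=h/(1+\varepsilon)$, and use $1+\varepsilon/2\le(1+\varepsilon)(1-\varepsilon/4)$. Substituting into (7) gives
$$\mathbb EG(x^k)\le\mathbb E\Big[(1-\eta)C(x)+\eta\alpha_0(1+\varepsilon)C(O)+\sum_\omega u_\omega(1-\eta\alpha_0o_\omega)\Big]+\eta\alpha_0\varepsilon J^*.\tag{8}$$

*Step 3: convexity.* The term of $\omega$ in (8) is at most $w_\omega e^{-y}$, where $y=(1-\eta)x(\omega)+\eta\alpha_0o_\omega$. If $O(\omega)\le M$, then
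$$e^{-y}\le(1-\eta)e^{-x(\omega)}+\eta e^{-\alpha_0O(\omega)}.$$
If $O(\omega)>M$, write $y=(1-2\eta)x(\omega)+2\eta\cdot\frac{x(\omega)+\alpha_0M}2$. Since $2\eta\le1\le\alpha_0$,
$$e^{-y}\le(1-2\eta)e^{-x(\omega)}+2\eta e^{-M/2}e^{-x(\omega)/2}.$$
The sum over windows in (8) is therefore at most
$$(1-\eta)\tilde L(x)+\eta\tilde L(\alpha_0\mathbf 1_O)+2\eta e^{-M/2}\tilde L(x/2).$$
By Lemma 2 and the choice of $M$, this is at most $(1-\eta+\eta\varepsilon)\tilde L(x)+\eta\alpha_0L(O)$. Inserting this bound into (8) proves the lemma. ∎

*Cost.* Lemmas 4 and 5 give
$$\mathbb EG(x^K)\le\Big(5D\rho_0e^{-\eta K/2}+\alpha_0\frac{1+2\varepsilon}{1-\varepsilon}\Big)J^*.$$
By the choice of $K$ and by (2), the factor is strictly below $\alpha$.

*Running time.* Let $\tau_k$ bound the time that passes $0,\dots,k$ spend on one slot, with $\tau_{-1}=0$. Pass $k$ simulates at most $nsT$ slots of the earlier passes. So $\tau_k\le\tau_{k-1}+nsT(\tau_{k-1}+\mathrm{poly})$, and
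$$\tau_K\le(1+nsT)^{K+1}\,\mathrm{poly}.$$
Here $K=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ is a constant, and $s$ is polynomial by (4).

*Precision.* The ratio $W/J^*$ is polynomially bounded, so it suffices to evaluate exponentials to polynomially many bits. The error in the gains fits in the unused factor of two in Lemma 3. Rounding the recruitment probabilities down adds a loss that fits in the slack of (2). ∎

*Proof of Corollary 1.* Choose $\alpha'\in(\alpha_f,\alpha)$. Split time into blocks of length
$$T=\Big\lceil1+\frac{c_0}{(\alpha-\alpha')f(1)\sum_jw_j}\Big\rceil .$$
Run the $\alpha'$-approximate policy in each block, and also recruit the fleet in the block's last slot.

Let $J^*(Z)$ be the $T$-slot optimum from traffic state $Z$ with all ages equal to 1. Since $J^*(Z)\ge Tf(1)\sum_jw_j$, a block that starts in $Z$ costs at most $\alpha'J^*(Z)+c_0\le\alpha J^*(Z)$. Conditionally on the past, every policy pays at least $J^*(Z)$ in expectation in that block, because larger initial ages cannot help. The law of $Z$ is the same under all policies. Summing over blocks completes the proof. ∎

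### C. Proof of Theorem 2

We use Feige's theorem [13] in the form stated in [15, Section 2]. For any fixed $\kappa,\varepsilon>0$, given a set system and an integer $q$, it is NP-hard to distinguish the following cases.

- **Yes:** some $q$ sets cover the universe.
- **No:** any $\ell\le\kappa q$ sets cover at most a fraction $1-(1-1/q)^\ell+\varepsilon$ of the universe.

Apply this with $\varepsilon/2$ and $\kappa=\ln(1/\varepsilon)$. We may assume $q\ge2/\varepsilon$, since exhaustive search handles bounded $q$. As $(1-1/q)^\ell\ge e^{-\ell/q}-1/q$, the No case gives, for every $\ell\ge0$,
$$\text{any }\ell\text{ sets leave a fraction at least }e^{-\ell/q}-\varepsilon\text{ uncovered.}\tag{9}$$
For $\ell>\kappa q$ this statement is trivial.

*Choice of the price.* Since $\alpha<\alpha_f$, some $g$ satisfies $\Phi_g(e^{-\alpha})>\alpha F(g)$. By (3), there is a finite $R$ such that
$$P(\lambda)=\sum_{k=0}^Ra_ke^{-k\lambda}$$
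satisfies $P(\alpha)>\alpha F(g)\ge a_0$. In particular, $c^\circ=-P'(\alpha)>0$. By convexity, for all $\lambda\ge0$,
$$c^\circ\lambda+P(\lambda)\ge c^\circ\alpha+P(\alpha)>\alpha(c^\circ+F(g)).$$
Take a rational $c\ge c^\circ$ close enough to $c^\circ$, and let $V=c+F(g)$. Then some $\sigma>0$ satisfies
$$c\lambda+P(\lambda)\ge\alpha V+2\sigma\quad\text{for all }\lambda\ge0.\tag{10}$$
Fix a small $\varepsilon\le\sigma/P(0)$.

*The instance.* The PoIs are the $N$ elements, each of weight $1/N$. Each set is a vehicle type of cost $c/q$ that surely senses exactly its own elements. The horizon consists of $m>R$ periods of $g$ slots. All types arrive in the last slot of each period, and none arrive in other slots. For $g=1$, these are Bernoulli arrivals with $p_i=1$.

In the Yes case, recruiting the cover in every period costs $mV$.

In the No case, consider any schedule, and suppose that it recruits $q\lambda_b$ vehicles in period $b$. A PoI that starts a period with AoI $kg+1$ incurs, per unit weight, the loss
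$$F((k+1)g)-F(kg)=a_0+\dots+a_k$$
in that period. So a PoI incurs the term $a_k$ whenever the preceding $k$ periods all miss it. By (9), the loss in a period $b>R$ is at least
$$\sum_{k=0}^Ra_k\big(e^{-(\lambda_{b-k}+\dots+\lambda_{b-1})}-\varepsilon\big).$$
Let $\lambda=\sum_{b=1}^m\lambda_b/(m-R)$. For fixed $k$, each $\lambda_b$ appears in at most $k$ of these exponents. By Jensen's inequality and (10), the schedule costs at least
$$(m-R)\big(c\lambda+P(\lambda)-\varepsilon P(0)\big)\ge(m-R)(\alpha V+\sigma).$$
For a sufficiently large constant $m$, this exceeds $\alpha'mV$ for some constant $\alpha'>\alpha$.

Now run an efficient $\alpha$-approximate policy on the instance. In the Yes case, Markov's inequality shows that its cost is at most $\alpha'mV$ with probability at least $1-\alpha/\alpha'$. In the No case this never happens. Hence NP = RP. ∎

### D. Proof of Theorem 3

We first solve a one-slot problem. Given rational costs $c_i\ge0$, penalties $\pi_j\ge0$ and probabilities $q_{ij}$, define for a set $S$ of types
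$$c(S)=\sum_{i\in S}c_i,\qquad\Pi_j(S)=\pi_j\prod_{i\in S}(1-q_{ij}),\qquad\Pi(S)=\sum_j\Pi_j(S).$$

**Lemma 6.** Let $\varepsilon\in(0,\frac12]$ be rational, and let $\lambda=\lceil(1-\varepsilon)^{-2}\ln(N/\varepsilon^2)\rceil$. In expected polynomial time one can sample a set $S$ such that, for every set $Y$,
$$\mathbb E[c(S)+\Pi(S)]\le\frac\lambda{1-\varepsilon}c(Y)+\frac4\varepsilon\Pi(Y).$$

*Proof.* If $q_{ij}<1$, let $b_{ij}=\lfloor-n\log_2(1-q_{ij})\rfloor$. Let $H_j$ be one plus the sum of these integers, and put $b_{ij}=H_j$ if $q_{ij}=1$. All these integers are polynomially bounded in the input length. Write $b_j(S)=\sum_{i\in S}b_{ij}$.

Define $\psi_j(b)=\pi_j2^{-\lfloor b/n\rfloor}$ for $b<H_j$, and $\psi_j(b)=0$ otherwise. Then $\psi_j$ is nonincreasing, and
$$\Pi_j(S)\le\psi_j(b_j(S))\le4\Pi_j(S).$$

For each $j$, form the layered graph whose paths take or skip types $1,\dots,n$ in turn, and whose nodes record the running value of $b_j$. This graph has polynomial size. A unit flow in it gives a distribution $\mu_j$ on sets $X$, and $y_j=\mathbb E_{\mu_j}\psi_j(b_j(X))$ is linear in the flow.

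Require all $N$ flows to take type $i$ with the same probability $x_i$, and solve the linear program that minimizes
$$\frac\lambda{1-\varepsilon}\sum_ic_ix_i+\frac1\varepsilon\sum_jy_j.\tag{11}$$
Every set $Y$ gives a feasible solution. So the optimum is at most the bound in the lemma.

Let $\tau_j$ be the least nonnegative integer with $\psi_j(\tau_j)\le y_j/\varepsilon$. By Markov's inequality, $\mu_j\{b_j(X)\ge\tau_j\}\ge1-\varepsilon$. Include each type in $S$ independently with probability $\min\{1,\lambda x_i\}$. The types in $I=\{i:\lambda x_i\ge1\}$ are always included.

Fix $j$ with $d=\tau_j-b_j(I)>0$. Every $X$ with $b_j(X)\ge\tau_j$ satisfies $\sum_{i\in X\setminus I}\min\{1,b_{ij}/d\}\ge1$. Averaging over $\mu_j$ shows that
$$\xi=\sum_{i\in S\setminus I}\min\{1,b_{ij}/d\}$$
has mean at least $(1-\varepsilon)\lambda$. Since $\varepsilon^y\le1-(1-\varepsilon)y$ on $[0,1]$,
$$\Pr(b_j(S)<\tau_j)\le\Pr(\xi<1)\le\varepsilon^{-1}\mathbb E\varepsilon^\xi\le\varepsilon^{-1}e^{-(1-\varepsilon)^2\lambda}\le\varepsilon/N.$$
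If $d\le0$, then $b_j(S)\ge\tau_j$ always.

Resample $S$ until $b_j(S)\ge\tau_j$ for all $j$. Each trial succeeds with probability at least $1-\varepsilon$. The result satisfies $\mathbb Ec(S)\le\frac\lambda{1-\varepsilon}\sum_ic_ix_i$ and $\Pi_j(S)\le y_j/\varepsilon$. Its expected total is therefore at most (11). ∎

*The policy.* In each slot $t<T$, apply Lemma 6 with costs $p_i(Z_t)c_i$, probabilities $q_{ij}=p_i(Z_t)r_{ij}$ and penalties $\pi_j=2f(2)w_j$. Let $S_1$ be the set of all offers chosen in this way.

Then apply the rule of pass 0 to the remaining offers of the slot, treating those of $S_1$ as already accepted. Let $S_2$ be the set of offers that this rule adds. The policy recruits $S=S_1\cup S_2$, and the gains use the AoI under $S$. By independence, the conditional mean gains can be computed exactly, so no sampling is needed.

*Its cost.* For a set $Y$ of offers, let
$$m(Y)=\sum_jw_j\,\big|\{t<T:Y\text{ does not update }j\text{ in slot }t\}\big|.$$
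Then $f(2)m(O)\le L(O)$. Apply Lemma 6 in each slot, conditionally on the history, with the optimal action as the comparison set. Summing over slots gives
$$\mathbb E[C(S_1)+2f(2)m(S_1)]\le\frac\lambda{1-\varepsilon}\mathbb EC(O)+\frac8\varepsilon\mathbb EL(O).\tag{12}$$

With exact gains, the argument for (5) gives $\mathbb EC(S_2)\le\mathbb EL(S)$ and $\mathbb E\sum_{v\in O\setminus S}\gamma_v\le\mathbb EC(O)$, where the sum is over offers before slot $T$. The argument for (6) uses only such offers. It applies to every cycle of length $g\ge3$, because then $\lceil g/2\rceil\ge2$.

A cycle of length 1 has no loss. A cycle of length 2 loses $w_jf(2)$, and its first slot is counted in $m(S_1)$. Therefore
$$\mathbb EL(S)\le DJ^*+f(2)\,\mathbb Em(S_1).$$
Together with (12), this bounds the cost of the policy by
$$\mathbb E[C(S_1)+2L(S)]\le\Big(\max\Big\{\frac\lambda{1-\varepsilon},\frac8\varepsilon\Big\}+2D\Big)J^*.$$
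The choice $\varepsilon=8/(16+\lfloor\ln N\rfloor)$ gives the stated factor.

*Hardness.* For every fixed $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\varepsilon)\ln N$ [16]. Given such an instance, take $T=2$ and $w_j=1/f(2)$. Make each set a type of unit cost that always arrives and surely senses exactly its own elements.

An action in slot 1 costs its number of sets plus the number of elements that it leaves uncovered. Adding one set for each uncovered element produces a cover whose size is at most this cost. Hence $J^*$ equals the minimum cover size, and an efficient policy yields a randomized set cover algorithm with the same factor in expectation. Repetition turns the factor $(1-\varepsilon)\ln N$ into $(1-\varepsilon/2)\ln N$ with high probability. This implies NP ⊆ BPP, and hence NP = RP. ∎
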